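# SHATTERING AT SEVERAL SCALES AND THE RATIO OF TYPE TO INFRATYPE

Claude

*Autonomous unpublished manuscript*

Under mild regularity, the entropy of a class of functions is witnessed at each scale by a shattered set. We show that these witnesses cannot in general be merged across scales, even for the dual ball of a normed space. For fixed $1<p\le 2$, the largest ratio of the type $p$ constant to the infratype $p$ constant, over all spaces of dimension $n$, is $(\log n)^{1-1/p+o(1)}$ if $p<2$ and $(\log n)^{1+o(1)}$ if $p=2$. In particular, for $1<p<2$ the square in Talagrand's inequality $T_p\le K(p)I_p^2$ cannot be removed.

*Key words and phrases.* Shattering, Donsker classes, type, infratype, vector balancing.

**1. Introduction.** Let $\mathcal F$ be a uniformly bounded class of functions on a set $\Omega$. Its size at the scale $\varepsilon$ can be measured in two ways. The Koltchinskii–Pollard capacity $D(\varepsilon,\mathcal F)$ is the largest cardinality of a subset of $\mathcal F$ that is $\varepsilon$-separated in $L_2(\nu)$ for some finitely supported probability $\nu$. The shattering function is the case of constant margins in the following definition.

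DEFINITION 1.1. The class $\mathcal F$ shatters $\{x_1,\dots,x_m\}$ with margins $\varepsilon_1,\dots,\varepsilon_m>0$ if there are levels $\alpha_i$ such that, for every $J\subset\{1,\dots,m\}$, some $f\in\mathcal F$ satisfies $f(x_i)\le\alpha_i$ for $i\in J$ and $f(x_i)\ge\alpha_i+\varepsilon_i$ for $i\notin J$. We write $S_{\mathcal F}(\varepsilon)$ for the largest cardinality of a set shattered with all margins equal to $\varepsilon$.

Talagrand ([13], Theorem 1.5) proved that a regular majorant of $S_{\mathcal F}(\varepsilon)$ also bounds $\log D(\varepsilon,\mathcal F)$, up to a power of $\log(1/\varepsilon)$. He deduced ([13], Corollary 1.6) that, under measurability, a class with $|f|\le1/2$ is uniform Donsker when

$$\sup_{\varepsilon\le1}\varepsilon^2S_{\mathcal F}(\varepsilon)\Big(\log\frac4\varepsilon\Big)^M<\infty \tag{1.1}$$

for a large enough $M$. Mendelson and Vershynin [8] reduced the loss in the entropy bound to one logarithm. Rudelson and Vershynin [11] removed it under a regularity condition, and showed that every $M>2$ works in (1.1).

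These theorems produce one shattered set for each scale. The size of a random sum, however, can come from many scales at once, and logarithms return when the scales are added up. One may hope to improve the theorems so that they produce a single witness, with variable margins, that accounts for all the scales together. The following quantities make this question precise. Throughout, $1<p\le2$ and $q=p/(p-1)$. We write $|\cdot|_p$ for the $\ell_p$ norm and $|\cdot|$ for the Euclidean norm. The letter $K$ denotes a number that depends only on $p$ and may change from line to line.

DEFINITION 1.2. The numbers $T_p(\mathcal F)$ and $I_p(\mathcal F)$ are the smallest constants such that, for all finite sequences $x_i\in\Omega$ and $c_i\in\mathbb R$,

$$E\sup_{f\in\mathcal F}\Big|\sum_i\eta_ic_if(x_i)\Big|\le T_p(\mathcal F)|c|_p,\qquad \min_\eta\sup_{f\in\mathcal F}\Big|\sum_i\eta_ic_if(x_i)\Big|\le I_p(\mathcal F)|c|_p .$$

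The average and the minimum are over all choices of signs $\eta_i=\pm1$.

Suppose that the points $x_i$ are shattered with margins $\varepsilon_i$. Comparing the functions associated with two complementary sets $J$, we get for all real $t_i$

$$\sup_{f\in\mathcal F}\Big|\sum_it_if(x_i)\Big|\ge\frac12\sum_i\varepsilon_i|t_i| \tag{1.2}$$

(compare [7], Lemma 3.1). Therefore

$$\Big(\sum_i\varepsilon_i^q\Big)^{1/q}\le2I_p(\mathcal F)\le 2T_p(\mathcal F). \tag{1.3}$$

So $I_p$ bounds every lower estimate of $T_p$ that comes from (1.2), whatever the levels and the margins. The question is whether $T_p$ can be much larger than $I_p$.

The most favorable case is the one from which Theorem 1.5 of [13] arose: $\Omega$ is the unit ball of a normed space $X$, and $\mathcal F$ is the unit ball of $X^*$. The two constants are then the type and infratype constants $T_p(X)$ and $I_p(X)$. Talagrand [12] proved that

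$$T_p(X)\le KI_p(X)^2\qquad(1<p<2), \tag{1.4}$$

and the question whether the square can be removed is recorded in Section 3 of [9]. For $p=2$ he constructed a space of infratype 2 that is not of type 2 [14]. Mendelson and Vershynin [9] proved that $T_2(X)\le K(\log n)^{3/2}I_2(X)$ in dimension $n$. We know of no earlier lower bound for $T_2/I_2$ by a power of $\log n$, and of no earlier proof that $T_p/I_p$ is unbounded for a fixed $p<2$.

Set

$$\kappa(p)=1-\frac1p\quad\text{if }p<2,\qquad\kappa(2)=1 .$$

PROPOSITION 1.3. *If $\dim X=n\ge2$, then $T_p(X)\le K(\log n)^{\kappa(p)}I_p(X)$.*

This is a routine consequence of [11], and we claim no novelty for it. Its proof uses only constant margins and adds up the scales by the triangle inequality. Our main result says that the exponent obtained in this way is the right one.

THEOREM 1.4. *Let $1<p\le2$. For every $n\ge n_0(p)$ there is a normed space $X$ of dimension $n$ such that $I_p(X)\le(\log n)^K$ and*

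$$T_p(X)\ge\frac1K\Big(\frac{\log n}{\log\log n}\Big)^{\kappa(p)}I_p(X). \tag{1.5}$$

In these spaces about $\log n/\log\log n$ scales contribute to the average over signs, while a good choice of signs costs no more than a bounded number of them.

COROLLARY 1.5. *For $1<p<2$ there is $\delta=\delta(p)>0$ such that $T_p(X)/I_p(X)^{1+\delta}$ is unbounded over finite-dimensional spaces. In particular, the square in* (1.4) *cannot be removed.*

PROOF. For the spaces of Theorem 1.4 we have $I_p(X)^\delta\le(\log n)^{K\delta}$. Take $\delta=\kappa(p)/2K$. $\square$

The same construction bears on (1.1). If the shattered sets of all dyadic scales could be merged, condition (1.6) below with any $M>1$ would give $\int_0^1\sqrt{S_{\mathcal F}(\varepsilon)}\,d\varepsilon<\infty$ by Cauchy–Schwarz, and hence the uniform Donsker property by [11]. In fact the critical exponent remains 2, even when both the class and its domain are convex.

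THEOREM 1.6. *There is a convex symmetric class $\mathcal F$ of linear functionals on the unit ball of $\ell_1$, bounded by $1/2$ and compact for the uniform norm, with the following properties. For every $0\le M<2$,*

$$\sup\sum_i\varepsilon_i^2\Big(\log\frac4{\varepsilon_i}\Big)^M<\infty, \tag{1.6}$$

*where the supremum is over all finite sets shattered with margins $(\varepsilon_i)$. Yet there is a discrete probability $P$ for which $\mathcal F$ is not pregaussian, and hence not Donsker.*

Several questions remain. We do not know whether the factor $\log\log n$ in (1.5) is needed, nor what happens for $M=2$ in Theorem 1.6. Corollary 1.5 shows that the best exponent in (1.4) exceeds 1, but does not show that it equals 2. Finally, the infratype constants of our spaces grow with $n$, as (1.4) forces when $p<2$. Theorem 1.4 says nothing about spaces with bounded infratype constant.

The tools are borrowed. Random quotients of $\ell_1^n$ as a source of examples go back to Gluskin [4]. We discretize by Maurey's empirical method [10], and we choose signs using Banaszczyk's theorem [1] and the rounding argument of [6]. Standard facts on Gaussian and Bernoulli averages can be found in [5].

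**2. The cancellation argument.** We begin with the upper bound.

PROOF OF PROPOSITION 1.3. Let $\mathcal F$ be the dual ball and $I=I_p(X)\ge1$. By (1.3), $S_{\mathcal F}(\varepsilon)\le\xi(\varepsilon):=(2I/\varepsilon)^q$. Theorem 1.3 of [11] states that a class $\mathcal G$ with $S_{\mathcal G}(2\varepsilon)\le S_{\mathcal G}(\varepsilon)/2$ for all $\varepsilon$ satisfies $\log D(\varepsilon,\mathcal G)\le KS_{\mathcal G}(\varepsilon/K)$. Let $\mathcal G$ be the product of $\mathcal F$ and the box $\prod_{i\ge1}[0,2Ii^{-1/q}]$, on the disjoint union of their domains. Then $S_{\mathcal G}=S_{\mathcal F}+\lfloor\xi\rfloor$, so $S_{\mathcal G}(2\varepsilon)\le2\lfloor\xi(\varepsilon)/4\rfloor\le S_{\mathcal G}(\varepsilon)/2$. Hence

$$\log D(\varepsilon,\mathcal F)\le K(I/\varepsilon)^q. \tag{2.1}$$

Let $p=2$ and $\sum\|x_i\|^2=1$. We apply Dudley's entropy bound with the probability that gives mass $\|x_i\|^2$ to $x_i/\|x_i\|$. Using a volume estimate for $\varepsilon\le1/n$ and (2.1) otherwise,

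$$E\Big\|\sum\eta_ix_i\Big\|\le K\int_0^{1/n}\sqrt{n\log(3/\varepsilon)}\,d\varepsilon+KI\int_{1/n}^2\frac{d\varepsilon}\varepsilon\le KI\log n .$$

Let $p<2$. For $m$ vectors of the unit ball, chaining stopped at $\varepsilon_0=Im^{-1/q}$ gives

$$E\Big\|\sum\eta_ix_i\Big\|\le Km\varepsilon_0+K\sqrt m\int_{\varepsilon_0}^\infty(I/\varepsilon)^{q/2}d\varepsilon\le KIm^{1/p}. \tag{2.2}$$

For general vectors, order the numbers $c_i=\|x_i\|$ decreasingly and assume $|c|_p\le1$. Any such sequence satisfies

$$c_i\le i^{-1/p},\qquad\sum_{i\le k}c_i\le k^{1/q},\qquad\sum_{i>k}c_i^2\le k^{1-2/p}. \tag{2.3}$$

Let $k=\lceil n^{p/(2-p)}\rceil$. By John's theorem the indices $i>k$ contribute at most $\sqrt n\,k^{1/2-1/p}\le1$. We apply (2.2) to each dyadic block of the remaining indices. Since $\sum_j2^jc_{2^j}^p\le2$, Hölder's inequality bounds their contribution by $KI(\log n)^{1/q}$. $\square$

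We turn to the construction. It rests on a sum of $L$ seminorms, or levels. Level $g$ resembles a multiple of the $\ell_1$ norm on sums of about $k_g$ basis vectors, and depends on only $d_g$ linear forms. Random signs pay for every level. To choose good signs, we order the given vectors by decreasing weight. If some light vectors are numerous and independent enough to matter at level $h$, their signs can be biased so as to cancel what the heavier vectors produce at the levels well below $h$.

The difficulty is that the light vectors might be invisible at the lower levels. This happens if the levels come from nested partitions, because the unit ball contains half the difference of two points of the same cell. We will see that Gaussian linear forms rule it out.

From now on $n$ is large in terms of $p$. Set

$$\ell=\log n,\qquad R=\lceil\ell^{3q}\rceil\ge\ell^6,\qquad r=\lceil n^{4/5}\rceil,\qquad N_g=R^{3(g-1)}\lceil n^{9/10}\rceil,$$

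$$m_{g-1}=RN_g,\qquad k_g=R^2N_g,\qquad d_g=R^3N_g,\qquad\sigma_g=k_g^{1/2-1/p}.$$

Thus $d_g=N_{g+1}$, $m_g=R^2k_g$ and $\sigma_g\sqrt{k_g}=k_g^{1/q}$. Let $L$ be the largest integer with $m_L\le n$, so that

$$\frac{\ell}{K\log\ell}\le L\le\ell. \tag{2.4}$$

The index $g$ runs over $1,\dots,L$. We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of a matrix, continued by zeros, and $\|A\|_{HS}$ for its Hilbert–Schmidt norm. The letter $\gamma$ denotes a standard Gaussian vector of the appropriate dimension.

LEMMA 2.1. *There are $d_g\times n$ matrices $\Gamma_g$ with the following properties. Let $U_g=d_g^{-1/2}\Gamma_g$, and let $\bar\Gamma_g$ be obtained by stacking $\Gamma_1,\dots,\Gamma_g$. It has $\bar d_g\le2d_g$ rows.*

(a) *All entries of $U_g^TU_g-\mathrm{Id}$ are at most $\mu_g:=K\sqrt{\ell/d_g}$ in absolute value. In particular $|U_ga|\le2|a|_1$.*

(b) *If $16\bar d_g\le N\le n$, and $A$ is any matrix with $n$ rows and at most $n$ columns, each of $\ell_1$ norm at most 1, then*

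$$s_{\bar d_g-2r}(\bar\Gamma_gA)\ge\sqrt N\big(\tfrac12s_{2N}(A)-3n^{-1/5}\big).$$

The proof is in Section 3. Note that in (b) the matrix $A$ may depend on the $\Gamma_g$. We fix these matrices and define seminorms on $\mathbb R^n$ by

$$\phi_g(a)=k_g^{-1/q}\inf_{b\in\mathbb R^n}\big(|b|_1+\sqrt{k_g}\,|U_g(a-b)|\big),\qquad\phi=\sum_g\phi_g .$$

Taking $b=a$ or $b=0$ gives

$$\phi_g(a)\le k_g^{-1/q}|a|_1,\qquad\phi_g(a)\le|U_ga|/\sigma_g. \tag{2.5}$$

LEMMA 2.2. *If $J\subset\{1,\dots,n\}$ has cardinality $m\ge k_g$, then $E\phi_g(\sum_{i\in J}\eta_ie_i)\ge\sqrt m/(K\sigma_g)$.*

PROOF. Let $a=\sum_{i\in J}\eta_ie_i$ and $z=U_ga$. For every $b$ we have $|z|^2=\langle U_g^Tz,b\rangle+\langle z,U_g(a-b)\rangle$, so that

$$|z|^2\le\big(|U_g^Tz|_\infty+|z|/\sqrt{k_g}\big)\,k_g^{1/q}\phi_g(a).$$

By Lemma 2.1(a), $m/2\le E|z|^2\le2m$, and each coordinate of $U_g^Tz-a$ is a Bernoulli sum with $m$ coefficients bounded by $\mu_g$. Hence

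$$(E|U_g^Tz|_\infty^2)^{1/2}\le1+K\mu_g\sqrt{m\ell}\le K\sqrt{m/k_g}.$$

Cauchy–Schwarz gives $(E\phi_g(a)^2)^{1/2}\ge\sqrt m/(K\sigma_g)$. The Khintchine–Kahane inequality concludes the proof. $\square$

We also need an auxiliary norm of type $p$. On $\mathbb C^n$ consider the Hilbertian norm given by

$$H(a)^2=\frac1{5L}\Big(|a|^2+\sum_g|U_ga|^2\Big).$$

It satisfies $H\le|\cdot|_1$. Let $\theta=2/q$, and let $\psi$ be the restriction to $\mathbb R^n$ of the complex interpolation norm $[\ell_1^n,H]_\theta$. For $p=2$ this means $\psi=H$. We use the standard properties of this method ([2], Chapters 4 and 5).

First, $\psi\le|\cdot|_1$ and $\inf_b(|b|_1+tH(a-b))\le t^\theta\psi(a)$ for $t>0$. For real $a$ one can take $b$ real, by passing to real parts. With $t=\sqrt{k_g}$ this gives $\phi_g\le\sqrt{5L}\,\psi$, so

$$\psi\le|\cdot|_1,\qquad\phi\le R\psi. \tag{2.6}$$

Next, interpolating between the triangle inequality in $\ell_1^n$ and orthogonality in $H$,

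$$E\psi\Big(\sum\gamma_iy_i\Big)\le\Big(\sum\psi(y_i)^p\Big)^{1/p}. \tag{2.7}$$

Finally, if $\psi(y_i)\le c_i$ and $Q$ is a matrix, then

$$E\psi\Big(\sum(Q\gamma)_iy_i\Big)\le|c|\,\|Q\|_{HS}^{1-\theta}\,\|Q\|^\theta. \tag{2.8}$$

Indeed, the map $(w_i)\mapsto\sum(Q\gamma)_ic_iw_i$ has norm at most $|c|\,\|Q\|_{HS}$ from $\ell_\infty(\ell_1^n)$ to $L_1(\ell_1^n)$, and at most $|c|\,\|Q\|$ from $\ell_\infty(H)$ to $L_1(H)$.

The central statement is the following.

PROPOSITION 2.3. *Let $a_i,y_i\in\mathbb R^n$, $i\le m$, satisfy $|a_i|_1\le c_i$ and $\psi(y_i)\le c_i$, where $|c|_p\le1$. Then there are signs $\eta_i$ such that*

$$\phi\Big(\sum\eta_ia_i\Big)\le K,\qquad\psi\Big(\sum\eta_ia_i\Big)+\psi\Big(\sum\eta_iy_i\Big)\le KR^8 .$$

We deduce both theorems before proving it.

PROOF OF THEOREM 1.4. Let $\rho=\phi+R^{-8}\psi$, and let $X$ be $\mathbb R^n$ with the norm

$$\|x\|=\inf\{|a|_1+R^{17}\rho(z):\ x=a+z\}.$$

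Consider vectors $x_i=a_i+z_i$, optimally decomposed, with $c_i=\|x_i\|$ and $|c|_p=1$. The vectors $y_i=R^9z_i$ satisfy $\psi(y_i)\le c_i$. For the signs of Proposition 2.3 we have $\rho(\sum\eta_ia_i)\le K$. Since $\rho\le2R\psi$ by (2.6), we also have $\rho(\sum\eta_iz_i)\le K$. Thus

$$I_p(X)\le KR^{17}\le(\log n)^K .$$

On the other hand, $R^{17}\phi\le R^{17}Lk_1^{-1/q}|\cdot|_1\le|\cdot|_1$ for large $n$. Therefore $\|x\|\ge R^{17}\phi(x)$ for all $x$, while $\|e_i\|\le1$.

If $p=2$, then $\sigma_g=1$, and Lemma 2.2 gives $E\|\sum_{i\le n}\eta_ie_i\|\ge R^{17}L\sqrt n/K$. So $T_2(X)\ge R^{17}L/K$.

If $p<2$, take disjoint sets $J_g$ of cardinality $k_g$, and set $x_i=k_g^{-1/p}e_i$ for $i\in J_g$. Then $\sum\|x_i\|^p\le L$. By Jensen's inequality and Lemma 2.2,

$$E\Big\|\sum\eta_ix_i\Big\|\ge R^{17}\sum_gE\phi_g\Big(\sum_{i\in J_g}\eta_ix_i\Big)\ge R^{17}L/K .$$

So $T_p(X)\ge R^{17}L^{1/q}/K$. In both cases (2.4) yields (1.5). $\square$

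PROOF OF THEOREM 1.6. Here $p=2$. Choose $n_1$ large, and then $n_j$ with $\log\log n_j\ge1+n_1+\dots+n_{j-1}$. Write $\ell_1$ as the sum of blocks $\mathbb R^{n_j}$. Let $\Phi_j$ be the seminorm $\phi/L$ constructed for $n=n_j$, applied to the $j$th block, and let $L_j$ be the corresponding value of $L$. With $\tau_j=n_j^{-2/5}$, (2.5) gives

$$\sum_{j'\ge j}\Phi_{j'}\le\tau_j|\cdot|_1. \tag{2.9}$$

Let $\mathcal F$ consist of the linear functionals dominated by $\Phi=\sum_j\Phi_j$. It is convex and symmetric, and by (2.9) it is compact and bounded by $1/2$. Moreover $\sup_{\mathcal F}|f(a)|=\Phi(a)$.

Let $P$ spread the mass $p_j=6/(\pi j)^2$ uniformly over the vectors $\pm e_i$ of block $j$. By Lemma 2.2, the associated Gaussian process has expected supremum

$$\sum_j\sqrt{p_j/n_j}\;E\Phi_j(\gamma)\ge\frac1K\sum_j\sqrt{p_j}=\infty .$$

An almost surely bounded Gaussian process has an integrable supremum, so $\mathcal F$ is not $P$-pregaussian.

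Now let points $a_i$ of the unit ball be shattered with margins $\varepsilon_i$. The sets $J_j=\{i:4\tau_{j+1}<\varepsilon_i\le4\tau_j\}$ cover all the indices. For $t$ supported by $J_j$, (1.2) and (2.9) give

$$(\Phi_1+\dots+\Phi_j)\Big(\sum t_ia_i\Big)\ge\frac14\sum\varepsilon_i|t_i|. \tag{2.10}$$

In particular $\operatorname{card}J_j\le n_1+\dots+n_j\le2n_j$.

Let $b_i$ be the projection of $a_i$ on the first $j-1$ blocks. Among the vectors $b_i$, $i\in J_j$, choose a basis $(b_k)_{k\in J'}$ of their span with maximal volume. Then $\operatorname{card}J'\le\log\log n_j-1$, and $b_i=\sum_{k\in J'}\beta_{ik}b_k$ with $|\beta_{ik}|\le1$. For $i\in J_j\setminus J'$, the vector $a_i'=a_i-\sum_k\beta_{ik}a_k$ vanishes on the first $j-1$ blocks and satisfies $|a_i'|_1\le\log\log n_j$. By (2.10) and Proposition 2.3, for suitable signs,

$$\frac14\sum_{J_j\setminus J'}\varepsilon_i^2\le\Phi_j\Big(\sum_{J_j\setminus J'}\eta_i\varepsilon_ia_i'\Big)\le\frac{K\log\log n_j}{L_j}\Big(\sum_{J_j\setminus J'}\varepsilon_i^2\Big)^{1/2}.$$

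Using (2.4), and $\varepsilon_i\le4\tau_j$ on $J'$, we get $\sum_{J_j}\varepsilon_i^2\le K(\log\log n_j)^4(\log n_j)^{-2}$. Treating separately the indices with $\varepsilon_i<1/n_j$, we conclude that

$$\sum_{i\in J_j}\varepsilon_i^2\Big(\log\frac4{\varepsilon_i}\Big)^M\le K(\log\log n_j)^4(\log n_j)^{M-2}+Kn_j^{-1/2}.$$

The right-hand side is summable in $j$ when $M<2$. $\square$

It remains to prove Proposition 2.3. We may assume that $c_1\ge c_2\ge\cdots$, so that (2.3) holds. Adding zero vectors, we may assume that $m\ge m_L$. Define the *windows* $W_g=\{i:m_{g-1}<i\le m_g\}$, and let $A_g$ be the matrix with columns $a_i$, $i\in W_g$. By (2.3),

$$\max_{i\in W_g}c_i\le Rk_g^{-1/p},\qquad\sum_{i\in W_g}c_i^2\le R\sigma_g^2. \tag{2.11}$$

We call $W_g$ *rich* if

$$s_{2N_g}(A_g)\ge R^{-2}k_g^{-1/p}.$$

The argument uses two principles, both proved in Section 3. The first says that only a rich window matters at its own level.

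PROPOSITION 2.4. *We always have $E\phi_g(A_g\gamma)\le3$. If $W_g$ is not rich, then $E\phi_g(A_g\gamma)\le K/\ell$.*

The second says that a rich window can cancel any window that lies far enough below it, with almost no effect at the other levels.

PROPOSITION 2.5. *There is an integer $C=C(p)\ge1$ with the following property. If $W_h$ is rich and $g\le h-C$, there is a linear map $Q_g:\mathbb R^{W_g}\to\mathbb R^{W_h}$ such that*

$$E\phi_g(A_g\gamma+A_hQ_g\gamma)\le\sqrt{2/R}, \tag{2.12}$$

$$E\phi_{g'}(A_hQ_g\gamma)\le1/R\qquad\text{for }g'\ne g, \tag{2.13}$$

$$E|Q_g\gamma|_\infty\le K\sqrt\ell/R, \tag{2.14}$$

*and, whenever $\psi(w_i)\le c_i$ for $i\in W_h$,*

$$E\psi\Big(\sum_{i\in W_h}(Q_g\gamma)_iw_i\Big)\le R^7. \tag{2.15}$$

The next lemma passes from Gaussian coefficients to signs. It also controls, at each level $g$, the vectors that come after the window $W_g$. For $t\in\mathbb R^m$ set

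$$\mathcal T(t)=\sum_g\phi_g\Big(\sum_{i>m_g}t_ia_i\Big).$$

LEMMA 2.6. *Let $\mathcal N$ be a seminorm on $\mathbb R^m$, let $J\subset\{1,\dots,m\}$, and let $\lambda\in[-1,1]^J$. There is $t\in\mathbb R^m$, supported by $J$, such that $\lambda_i+t_i=\pm1$ for $i\in J$ and*

$$\mathcal N(t)+\mathcal T(t)\le K(1+E\mathcal N(\gamma)).$$

PROOF. Banaszczyk's theorem [1] states that if $|v_i|\le1$ and $B$ is a convex body of Gaussian measure at least $1/2$, then $\sum\eta_iv_i\in5B$ for some signs. So for any norm $\mathcal P$, and by approximation for any seminorm, every subfamily has a signed sum with $\mathcal P\le10E\mathcal P(\gamma)$. As in [6], we round the numbers $(1+\lambda_i)/2$ one binary digit at a time, using such signs at each step. Summing the geometric series of errors gives signs $\eta_i$, $i\in J$, with

$$\mathcal P\Big(\sum_{i\in J}(\eta_i-\lambda_i)v_i\Big)\le20E\mathcal P(\gamma).$$

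We apply this in $\mathbb R^m\times\prod_g\mathbb R^{d_g}$, with

$$v_i=\bigg(\frac{e_i}2,\ \Big(\frac{m_g^{1/p}}{4\sqrt L}\,1_{\{i>m_g\}}U_ga_i\Big)_g\bigg),\qquad\mathcal P(t,z)=2\mathcal N(t)+4\sqrt L\sum_g\frac{|z_g|}{\sigma_gm_g^{1/p}} .$$

By (2.3) and Lemma 2.1(a), $|v_i|\le1$. By (2.5), $\mathcal P(\sum t_iv_i)\ge\mathcal N(t)+\mathcal T(t)$. Finally $\sqrt{d_g}/(\sigma_gm_g^{1/p})=R^{1/2-2/p}\le\ell^{-3}$, so that $E\mathcal P(\gamma)\le2E\mathcal N(\gamma)+4$. $\square$

PROOF OF PROPOSITION 2.3. Let $h$ be the largest index of a rich window. If there is none, set $h=0$ and $W_0=\emptyset$. For $t\in\mathbb R^m$, let $t^g$ be its restriction to $W_g$, and set $At=\sum t_ia_i$ and $Yt=\sum t_iy_i$. Define

$$\lambda(t)=\sum_{g\le h-C}Q_gt^g,$$

viewed as a vector of $\mathbb R^m$ supported by $W_h$. It does not depend on the coordinates of $t$ in $W_h$. Consider the seminorm

$$\mathcal N(t)=\sum_g\phi_g\big(A_gt^g+A\lambda(t)\big)+\frac{\psi(A(t+\lambda(t)))+\psi(Y(t+\lambda(t)))}{R^8}+\ell\,|\lambda(t)|_\infty .$$

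We claim that $E\mathcal N(\gamma)\le K$. By (2.13), the cross terms contribute at most $L/R$ to each term of the first sum. Apart from them, the $g$th term has expectation at most $\sqrt{2/R}$ if $g\le h-C$, by (2.12). By Proposition 2.4 it has expectation at most 3 if $h-C<g\le h$, and at most $K/\ell$ if $g>h$. Since $L\le\ell$, the first sum has expectation at most $K$. By (2.6), (2.7) and (2.15), the middle term has expectation at most $2R^{-8}(1+LR^7)$. By (2.14), the last term has expectation at most $K\ell^{5/2}/R$. This proves the claim.

We now use Lemma 2.6 twice. First take for $J$ the complement of $W_h$, with starting point 0. We get $t'$, equal to $\pm1$ off $W_h$ and to 0 on $W_h$, with $\mathcal N(t')+\mathcal T(t')\le K$. In particular $|\lambda(t')|_\infty\le K/\ell\le1$. We may therefore take $J=W_h$, with starting point $\lambda(t')$, and we get $t''$ supported by $W_h$ with $\mathcal N(t'')+\mathcal T(t'')\le K$.

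Set $t=t'+t''$. Then $\lambda(t)=\lambda(t')$, the vector $\eta=t+\lambda(t)$ consists of signs, $|t|_\infty\le2$, and $\mathcal N(t)+\mathcal T(t)\le K$. The bound on $\psi(A\eta)+\psi(Y\eta)$ follows at once. For each $g$ we write

$$A\eta=\sum_{i\le m_{g-1}}t_ia_i+\big(A_gt^g+A\lambda(t)\big)+\sum_{i>m_g}t_ia_i .$$

By (2.3) and (2.5), the value of $\phi_g$ on the first term is at most $2(m_{g-1}/k_g)^{1/q}\le2\ell^{-3}$. Summing over $g$ gives $\phi(A\eta)\le2L\ell^{-3}+\mathcal N(t)+\mathcal T(t)\le K$. $\square$

**3. Proof of the two principles.** We first construct the matrices.

PROOF OF LEMMA 2.1. Take all entries independent and standard Gaussian. Each entry of $U_g^TU_g-\mathrm{Id}$ is an average of $d_g$ independent centered subexponential variables. By Bernstein's inequality and a union bound, (a) holds with probability tending to 1.

Let $u=\lceil n^{3/5}\rceil$. Let $\mathcal A$ be the set of $n\times n$ matrices in which every column is an average of $u$ vectors from $\{0,\pm e_1,\dots,\pm e_n\}$. Then $\log\operatorname{card}\mathcal A\le Kn^{8/5}\ell$.

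Fix $B\in\mathcal A$, $g$ and $N$, and write $\Gamma=\bar\Gamma_g$ and $d=\bar d_g$. The matrix $BB^T$ dominates $s_N(B)^2$ times an orthogonal projection of rank $N$. Hence

$$s_{d-r}(\Gamma B)\ge s_N(B)\,s_{d-r}(G),$$

where $G$ is a standard Gaussian $d\times N$ matrix. Let $\Sigma=s_{d-r+1}(G)+\dots+s_d(G)$. By the Hoffman–Wielandt inequality, $\Sigma$ is a $\sqrt r$-Lipschitz function of $G$ for the Hilbert–Schmidt norm. Gordon's bound $Es_d(G)\ge\sqrt N-\sqrt d$ (see [3]) gives $E\Sigma\ge\frac34r\sqrt N$. By Gaussian concentration,

$$P\big(s_{d-r}(G)\le\sqrt N/2\big)\le P\big(\Sigma\le r\sqrt N/2\big)\le e^{-rN/32}.$$

Since $rN\ge n^{17/10}$, with probability tending to 1 we have, for all $B\in\mathcal A$, all $g$ and all admissible $N$,

$$s_{d-r}(\Gamma B)\ge\tfrac12\sqrt N\,s_N(B). \tag{3.1}$$

Fix matrices that satisfy (a) and (3.1). Let $A$ be as in (b), completed by zero columns to a square matrix. Each column of $A$ is the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_n\}$. Averaging $u$ independent copies of each gives a random $B\in\mathcal A$. Since $|\Gamma e_i|^2\le4d$, some realization satisfies

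$$\|A-B\|_{HS}^2+d^{-1}\|\Gamma(A-B)\|_{HS}^2\le5n/u .$$

As $n/(ur)\le n^{-2/5}$ and $d\le N/16$, it follows that

$$s_{r+1}(A-B)\le3n^{-1/5},\qquad s_{r+1}(\Gamma(A-B))\le\sqrt N\,n^{-1/5}.$$

By Weyl's inequalities for singular values, and since $r\le N$,

$$s_N(B)\ge s_{2N}(A)-3n^{-1/5},\qquad s_{d-2r}(\Gamma A)\ge s_{d-r}(\Gamma B)-\sqrt N\,n^{-1/5}.$$

Together with (3.1), this proves (b). $\square$

Both principles use the fact that a small number of directions in $\mathbb R^{W_g}$ can be ignored. If $\Pi$ is an orthogonal projection of $\mathbb R^{W_g}$ of rank at most $2N_g$, then by (2.5), (2.11) and Cauchy–Schwarz,

$$E\phi_g(A_g\Pi\gamma)\le k_g^{-1/q}\,E\sum_{i\in W_g}c_i|(\Pi\gamma)_i|\le k_g^{-1/q}\sqrt R\,\sigma_g\sqrt{2N_g}=\sqrt{2/R}. \tag{3.2}$$

PROOF OF PROPOSITION 2.4. Use the first bound of (2.5) for the indices $i\le k_g$, and the second for the others. By (2.3),

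$$E\phi_g(A_g\gamma)\le k_g^{-1/q}\sum_{i\le k_g}c_i+\frac2{\sigma_g}\Big(\sum_{i>k_g}c_i^2\Big)^{1/2}\le3 .$$

Suppose that $W_g$ is not rich. Let $\Pi$ be the projection on the first $2N_g$ right singular vectors of $A_g$, and let $\Pi'=\mathrm{Id}-\Pi$. Then

$$\|A_g\Pi'\|_{HS}^2\le m_gR^{-4}k_g^{-2/p}=R^{-2}\sigma_g^2 .$$

The matrix $\Delta=A_g^T(U_g^TU_g-\mathrm{Id})A_g$ satisfies $|\Delta_{ij}|\le\mu_gc_ic_j$. By (2.11), both $|\operatorname{tr}\Delta|$ and $\|\Delta\|_{HS}$ are at most $\mu_gR\sigma_g^2$. Since $\|\Pi\|_{HS}=\sqrt{2N_g}$,

$$|\operatorname{tr}(\Pi'\Delta)|\le(1+\sqrt{2N_g})\,\mu_gR\sigma_g^2\le K\sqrt{\ell/R}\;\sigma_g^2 .$$

Consequently

$$E|U_gA_g\Pi'\gamma|^2=\|A_g\Pi'\|_{HS}^2+\operatorname{tr}(\Pi'\Delta)\le K\ell^{-2}\sigma_g^2,$$

and (2.5) gives $E\phi_g(A_g\Pi'\gamma)\le K/\ell$. Adding (3.2) finishes the proof. $\square$

PROOF OF PROPOSITION 2.5. Let $C_1=\lceil3q\rceil$, $C=\lceil q(5+C_1)\rceil$ and $j=g+C_1$. We will cancel exactly at level $g$, outside a few directions, and have no effect at the other levels up to $j$. Above level $j$ the $\ell_1$ bound will suffice.

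Set $B=\bar\Gamma_jA_h$. Since $j\le h-2$, we have $N_h=d_{h-1}\ge16\bar d_j$. By (2.11), the columns of $A=R^{-1}k_h^{1/p}A_h$ have $\ell_1$ norm at most 1. Since $W_h$ is rich, $s_{2N_h}(A)\ge R^{-3}$. Lemma 2.1(b) therefore gives, for large $n$,

$$s_{\bar d_j-2r}(B)\ge Rk_h^{-1/p}\sqrt{N_h}\,\frac{R^{-3}}4\ge R^{-4}\sigma_h=:\tau .$$

Let $Z\subset\mathbb R^{\bar d_j}$ be the span of the eigenvectors of $BB^T$ with eigenvalue at least $\tau^2$. It has codimension at most $2r$. Let $\Theta$ be the inverse of the restriction of $BB^T$ to $Z$. Then $\|\Theta\|\le\tau^{-2}$ and $\|B^T\Theta\|\le\tau^{-1}$.

Define $V:\mathbb R^{W_g}\to\mathbb R^{\bar d_j}$ by letting $Vt$ equal $\Gamma_gA_gt$ in the $g$th block of coordinates and 0 in the other blocks. By Lemma 2.1(a) and (2.11),

$$\|V\|_{HS}\le2\sqrt{d_gR}\,\sigma_g=2Rk_g^{1/q},\qquad s_{N_g+1}(V)\le\|V\|_{HS}/\sqrt{N_g}\le2R^2\sigma_g .$$

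Thus $V$ has norm at most $2R^2\sigma_g$ on a subspace of codimension $N_g$. Let $\Pi'$ be the orthogonal projection on the intersection of this subspace with $V^{-1}(Z)$. Then $\Pi=\mathrm{Id}-\Pi'$ has rank at most $N_g+2r\le2N_g$. We set

$$Q_g=-B^T\Theta V\Pi' .$$

This map satisfies $BQ_g=-V\Pi'$ and

$$\|Q_g\|_{HS}\le2R^5k_g^{1/q}/\sigma_h,\qquad\|Q_g\|\le2R^6\sigma_g/\sigma_h. \tag{3.3}$$

The $g$th block of the identity $BQ_g=-V\Pi'$ reads $U_g(A_g\Pi'+A_hQ_g)=0$. Since $\phi_g$ vanishes on the kernel of $U_g$, we get

$$\phi_g(A_g\gamma+A_hQ_g\gamma)\le\phi_g(A_g\Pi\gamma),$$

and (2.12) follows from (3.2).

For $g'\le j$ with $g'\ne g$, the same identity gives $U_{g'}A_hQ_g=0$, so the left-hand side of (2.13) is zero. For $g'>j$ we use (2.5), (2.11) and (3.3):

$$E\phi_{g'}(A_hQ_g\gamma)\le k_{g'}^{-1/q}\sqrt R\,\sigma_h\|Q_g\|_{HS}\le R^6(k_g/k_{g'})^{1/q}\le R^{6-3C_1/q}\le1/R .$$

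This proves (2.13).

For $i\in W_h$ we have $(Q_gt)_i=-\langle Be_i,\Theta V\Pi't\rangle$. Moreover

$$|Be_i|\le2\sqrt{\bar d_j}\,c_i\le2\sqrt{2R^{3C_1+1}k_g}\;R\,\sigma_h/\sqrt{k_h}.$$

Recalling that $\sigma_g\sqrt{k_g}=k_g^{1/q}$, we see that the standard deviation of $(Q_g\gamma)_i$ is at most

$$2R^2\sigma_g\tau^{-2}|Be_i|\le R^{12+2C_1}(k_g/k_h)^{1/q}\le R^{12+2C_1-3C/q}\le1/R .$$

There are at most $n$ coordinates, so (2.14) follows.

Finally, by (2.8), (2.11) and (3.3), the left-hand side of (2.15) is at most

$$(R^6k_g^{1/q})^{1-\theta}(R^7\sigma_g)^\theta\le R^7k_g^{(1-\theta)/q}\sigma_g^\theta .$$

Since $\theta=2/q$ and $1-\theta=2(1/p-1/2)$, we have $k_g^{(1-\theta)/q}\sigma_g^\theta=1$. This proves (2.15). $\square$
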